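\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\ZRB}{\mathrm{ZRB}}

\begin{document}

\title{\Large\bf Admissibility in Bipartite Incidence Graph Sampling:\\ Short Proofs and Two Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In bipartite incidence graph sampling, a study unit may be reached from several sampling units. Garc\'ia-Segador and Zhang (2024) state two main theorems on admissible unbiased estimation in this setting. We show that neither holds in its printed generality, and derive corrected forms of both from one short lemma. Their equivalence of sufficiency, admissibility and zero-invariant Rao-Blackwellization holds for every design when admissibility is required on each graph separately, and it then characterizes the Horvitz-Thompson estimator. Their theorem on sample-space spanned estimators holds under an additional condition, which is automatic for constant-weight estimators and for common designs. Its proof becomes a change of variables and needs no analyticity.
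\end{abstract}

\section{Introduction}

Finite-population sampling generally admits no uniformly best unbiased estimator of a total (Godambe, 1955), so one asks instead which estimators cannot be uniformly improved. The estimator of Horvitz and Thompson (1952), or HTE, is admissible in this sense among all unbiased estimators. Godambe and Joshi (1965) prove this by induction on the number of non-zero values, and Ramakrishnan (1973) by induction on the population size. Aronow and Lopatto (2026) use a Bayes argument for a shifted HTE with bounded values. Under conditions on the design, the stronger criterion of hyper-admissibility singles out the HTE (Hanurav, 1968; Joshi, 1972).

\emph{Bipartite incidence graph sampling} (BIGS) allows several routes to the same study unit, and thereby brings in competitors of the HTE such as the multiplicity estimator (Birnbaum and Sirken, 1965; Patone and Zhang, 2022). Garc\'ia-Segador and Zhang (2024), hereafter GZ, state two main results on unbiased zero-invariant estimators in BIGS. Their Theorem 1 says that being sufficient, being admissible and being the result of a modified Rao-Blackwellization are equivalent. The argument uses a Lagrangian lemma, an inductive comparison of variances and a double induction on the graph. Their Theorem 2 says that an analytic sample-space spanned estimator is admissible among analytic estimators. The argument uses a decomposition into row space and kernel, limits, zeros of analytic functions and a division into three cases. We know of no other proofs.

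Our aim is to simplify these proofs. However, \emph{neither statement can be proved in full as printed}. Admissibility does not imply sufficiency (Example \ref{ex:one}), and a sample-space spanned estimator can be inadmissible (Example \ref{ex:two}). We prove the following instead.
\begin{itemize}
\item All the valid implications of the first theorem hold under its original hypotheses. The full equivalence holds if admissibility is required graph by graph. As printed, it holds only for designs with a single non-empty sample.
\item The second theorem holds, even against non-analytic competitors, if study units with a single ancestor receive their HTE weights. This covers the constant-weight estimators to which GZ apply it. For many designs it is no restriction at all.
\end{itemize}

Each proof takes a few lines after Lemma \ref{lem}, and none of the auxiliary results of GZ is needed. The idea of the lemma is not new: it condenses the induction of Godambe and Joshi (1965), which GZ also follow, into a covariance identity. What we add are two ways of using it. For the first theorem, we compare every estimator with the HTE on a smallest graph where they differ. For the second, we attach a new study unit to every sampling unit and shift the origin, so that the given estimator \emph{becomes} an HTE. The device of attaching one such unit comes from GZ, and the shift is the one behind the difference estimator (e.g., Cassel et al., 1976).

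Section 2 fixes the definitions. Section 3 gives the theorems and the counterexamples, and Section 4 summarizes them. The proofs are collected in Appendix \ref{app} and rely on no outside result.

\section{Basic concepts}

Let $F$ be a finite set of \emph{sampling units}. Fix a design $p$ on the subsets $s$ of $F$, with $\pi_i=\Pr(i\in s)>0$ for every $i\in F$. Only sets with $p(s)>0$ count as samples.

A \emph{graph} $\B=(F,\Omega;H)$ has a finite set $\Omega$ of \emph{study units} and edges $H\subseteq F\times\Omega$. Write $\alpha_i$ for the set of successors of $i\in F$, and $\beta_\kappa$ for the set of ancestors of $\kappa\in\Omega$, assumed non-empty. Each study unit has a real value $y_\kappa$, and the target is $\theta=\sum_{\kappa\in\Omega}y_\kappa$. A sample $s$ observes the units in $\alpha(s)=\bigcup_{i\in s}\alpha_i$, so that $\pi_{(\kappa)}=\Pr\{\kappa\in\alpha(s)\}>0$. We call $\kappa$ a \emph{leaf at $j$} if $\beta_\kappa=\{j\}$. As in the proofs of GZ, the set $\Omega$ varies with the graph: study units may be deleted or added.

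\begin{definition}\label{def:est}
An \emph{estimator} is a real function $e(s;y,\B)$ that is unaffected by the values $y_\kappa$ with $\kappa\notin\alpha(s)$. It is \emph{unbiased} if $\E(e)=\theta$ for all $(y,\B)$. It is \emph{zero-invariant} if deleting study units of value zero never changes it, and it is zero when $\alpha(s)=\emptyset$. The unbiased zero-invariant estimators form the class $D^*$, and those that are also analytic in $y$ form $D^{**}$.
\end{definition}

Under \emph{graph knowledge} an estimator may use all of $\B$. Under \emph{ancestry knowledge} it may use only the observed study units and their ancestor sets. The class $D^*$ is the same in both cases, because the unobserved units can be set to zero and then deleted without changing the estimate.

The HTE and the \emph{Hansen-Hurwitz type (HH-type)} estimators are, respectively,
\[
h(s)=\sum_{\kappa\in\alpha(s)}\frac{y_\kappa}{\pi_{(\kappa)}}
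\qquad\text{and}\qquad
\sum_{i\in s}\frac{1}{\pi_i}\sum_{\kappa\in\alpha_i}w_{i\kappa}y_\kappa ,
\]
where the weights do not depend on $(s,y)$ and satisfy $\sum_{i\in\beta_\kappa}w_{i\kappa}=1$. The HTE belongs to $D^*$. So does an HH-type estimator whose weights $w_{i\kappa}$ depend only on $(i,\beta_\kappa)$, such as the \emph{multiplicity estimator} with $w_{i\kappa}=1/|\beta_\kappa|$.

\begin{definition}
An estimator $e$ \emph{dominates} $e_0$ if $\V(e)\le\V(e_0)$ for all $(y,\B)$, with strict inequality for some $(y,\B)$. It \emph{dominates $e_0$ on $\B$} if the same holds with $\B$ fixed. A member of a class is \emph{admissible} in that class if no member dominates it. It is \emph{graphwise admissible} if there is no graph on which a member dominates it.
\end{definition}

Admissibility is the notion in Definition 3 of GZ. Graphwise admissibility implies it, since a dominating estimator also dominates on any graph where the inequality is somewhere strict.

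\section{Admissibility in classes of unbiased estimators}

Both theorems rest on the following lemma, which does not assume zero-invariance. For $\Lambda\subseteq\Omega$, let $\R^\Lambda$ be the space of vectors $y$ that vanish outside $\Lambda$.

\begin{lemma}\label{lem}
Fix a graph and an estimator $e$ that is unbiased on it, and suppose that $d=e-h$ is not identically zero. Let $\Lambda\subseteq\Omega$ be minimal such that $d(s;y)\ne0$ for some sample $s$ and some $y\in\R^\Lambda$. Then, for every $y\in\R^\Lambda$,
\begin{gather}
d(s;y)=0\quad\text{unless }\Lambda\subseteq\alpha(s),\label{eq:zero}\\
\V(e)=\V(h)+\E(d^2).\label{eq:var}
\end{gather}
In particular, $\V(e)>\V(h)$ for some $y$.
\end{lemma}

\subsection{Given graph knowledge}

Following GZ, call an estimator \emph{sufficient} if, for every $(y,\B)$, it depends on $s$ only through $\alpha(s)$. Their \emph{zero-invariant Rao-Blackwellization} is the conditional expectation, for fixed $(y,\B)$,
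\[
\ZRB(e)=\E\{e\mid\alpha(s)\cap\Omega_{(0)}\},\qquad
\Omega_{(0)}=\{\kappa\in\Omega:y_\kappa\ne0\}.
\]

\begin{theorem}\label{th:one}
For $e_0\in D^*$, the following are equivalent:
\begin{itemize}
\item[(i)] $e_0$ is sufficient;
\item[(ii)] $e_0$ is graphwise admissible in $D^*$;
\item[(iii)] $e_0=\ZRB(e)$ for some $e\in D^*$;
\item[(iv)] $e_0$ is the HTE.
\end{itemize}
In particular, each of them implies that $e_0$ is admissible in $D^*$.
\end{theorem}

The equivalence of (ii) and (iv) is a BIGS counterpart of the hyper-admissibility results cited above. The equivalence of (i) and (iv) arises because sufficiency is demanded on all graphs, including those left after deleting zeros.

Theorem 1 of GZ consists of (i)--(iii) without the word `graphwise'. Thus Theorem \ref{th:one} contains four of its six implications. The other two, which start from admissibility, fail for the design in Example 1 of GZ.

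\begin{example}\label{ex:one}
Let $F=\{1,2,3\}$, with samples $s'=\{1,2\}$ and $s''=\{2,3\}$ of probabilities $1/3$ and $2/3$. Let $m$ be the multiplicity estimator. On the graph with one study unit, of value $1$ and with ancestor set $F$, we have $m(s')=4/3$ and $m(s'')=5/6$. Hence $m$ is not sufficient.

Nevertheless, $m$ is admissible in $D^*$. Suppose that $e\in D^*$ has $\V(e)\le\V(m)$ everywhere, and take any $(y,\B)$. Attach a leaf of value $t$ at unit $1$. This adds $3t$ to $m(s')$, and changes neither $m(s'')$ nor $e(s'')$. Choose $t$ so that the two values of $m$ agree. On the enlarged graph $\V(m)=0$, so $\V(e)=0$ and both estimators equal the total. Therefore $e(s'')=m(s'')$ at $(y,\B)$, and unbiasedness gives $e(s')=m(s')$. So $e=m$.
\end{example}

The argument of GZ would have $\ZRB(m)$ dominate $m$, but $\ZRB(m)$ is not an estimator. Attach the same leaf to the one-unit graph above. Then $\ZRB(m)(s'')$ is $1$ if $t=0$ and $5/6$ otherwise, although $s''$ does not observe $t$. In general, for $e\in D^*$, the function $\ZRB(e)$ is unbiased and zero-invariant, so by Theorem \ref{th:one} it is an estimator only when it equals the HTE.

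\subsection{Given ancestry knowledge}

GZ call an estimator \emph{sample-space spanned} if it can be written as
\[
e(s;y,\B)=\sum_{i\in s}a_i(y,\B)
\]
with coefficients that do not depend on $s$. They call it \emph{elemental} if, whenever the only study unit is a leaf at $j$ of value $t$, it equals $t/\pi_j$ on the samples containing $j$. We need this property also in the presence of other study units.

\begin{definition}
An estimator in $D^*$ is \emph{strongly elemental} if, for all $(y,\B)$, $j$ and $t$, attaching a leaf of value $t$ at $j$ adds $t/\pi_j$ to the estimate for every sample containing $j$.
\end{definition}

For the other samples the estimate is unchanged, by Definition \ref{def:est}.

\begin{theorem}\label{th:two}
Let $e_0\in D^*$ be sample-space spanned and strongly elemental. If $e\in D^*$ satisfies $\V(e)\le\V(e_0)$ for all $(y,\B)$, then $e=e_0$. Hence $e_0$ is admissible in $D^*$, and also in $D^{**}$ if it is analytic.
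\end{theorem}

\begin{corollary}\label{cor}
A sample-space spanned $e_0\in D^*$ is strongly elemental, and so admissible in $D^*$, in each of the following cases:
\begin{itemize}
\item[(a)] each $a_i$ depends on $y$ only through the values on $\alpha_i$, as for an HH-type estimator;
\item[(b)] $e_0$ is linear in $y$ and elemental;
\item[(c)] the design is such that, for every $j\in F$, any function $s\mapsto\sum_{i\in s}c_i$ that vanishes on the samples omitting $j$ is constant on the samples containing $j$.
\end{itemize}
Condition (c) holds for designs with pairwise disjoint samples, for Poisson sampling with all $\pi_i<1$, and for designs whose samples are all the subsets of a given size $n\le|F|-2$.
\end{corollary}

Theorem 2 of GZ asserts admissibility in $D^{**}$ for every sample-space spanned member of $D^{**}$. Case (c) proves that assertion in full for the designs listed, and case (a) proves its application to zero-invariant HH-type estimators for every design. Some condition is necessary, as the next example shows. (Inadmissible unbiased estimators have long been known in finite populations; see Joshi, 1971.)

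\begin{example}\label{ex:two}
Label $F$ by the integers modulo $N$, where $N\ge3$, and let $s=F\setminus\{k\}$ with $k$ uniform. Every estimator is then sample-space spanned, since any function $f(k)$ equals $\sum_{i\ne k}a_i$ with $a_i=(N-1)^{-1}\sum_l f(l)-f(i)$.

Let $Y_i$ be the total of the leaves at $i$. Let $C$ be the total of the remaining study units, all of which are observed by every sample. Compare
\[
e_1=C+NY_{k+1}
\qquad\text{and}\qquad
h=C+\frac{N}{N-1}\Big(\sum_{i\in F}Y_i-Y_k\Big).
\]
Both are linear members of $D^{**}$. As $Y_k$ and $Y_{k+1}$ have the same distribution,
\[
\V(e_1)=(N-1)^2\,\V(h),
\]
and $\V(h)>0$ unless all the $Y_i$ are equal. Thus $h$ dominates $e_1$. This contradicts Theorem 2 of GZ and their Corollary 3 on full-rank designs. It also contradicts their Proposition 4, by which $e_1$ would be elemental.
\end{example}

The case $N=3$ rules out two other possible repairs. First, `strongly elemental' cannot be weakened to `elemental' in Theorem \ref{th:two}. The difference $d=e_1-h=\frac32(Y_{k+1}-Y_{k+2})$ is uncorrelated with $h=C+\frac32(Y_{k+1}+Y_{k+2})$. So $h+Cd$ is an elemental member of $D^{**}$ with variance $\V(h)+C^2\V(d)$, and $h$ dominates it.

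Second, the printed Theorem 1 of GZ is not saved by letting estimators know $\Omega_{(0)}$, which would make $\ZRB$ computable. One could then use $e_1$ when $\Omega_{(0)}$ consists of exactly one leaf at each sampling unit, and $h$ otherwise. This rule is unbiased, zero-invariant and sufficient, yet $h$ dominates it.

Finally, Corollary \ref{cor} shows that the failure in Example \ref{ex:one} occurs for every non-trivial design.

\begin{proposition}\label{prop}
Admissibility in $D^*$ implies sufficiency if and only if the design has just one non-empty sample.
\end{proposition}

\section{Concluding remarks}

Table \ref{tab} records the status of the two main statements of GZ. For zero-invariant estimators the level of knowledge turns out to be immaterial. What matters is whether a competitor must do at least as well on one graph or on all graphs. Under the first criterion only the HTE survives. Under the second, so does every HH-type estimator in $D^*$, even given graph knowledge.

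\begin{table}[ht]
\centering\small
\caption{The main statements of GZ, for estimators in $D^*$}\label{tab}
\begin{tabular}{l|l|l}\hline
Statement & As printed & Proved here\\\hline
Sufficient $\Leftrightarrow$ given by ZRB & True & Both characterize the HTE\\
Sufficient $\Rightarrow$ admissible & True & Even graphwise admissible\\
Admissible $\Rightarrow$ sufficient & False & True for graphwise admissibility\\
Spanned, analytic $\Rightarrow$ admissible & False & True if strongly elemental\\\hline
\end{tabular}
\end{table}

We have not determined all the admissible members of $D^*$, nor all the designs for which every sample-space spanned member is admissible. For simple random sampling of $n$ units, Corollary \ref{cor} and Example \ref{ex:two} settle the latter question: the only exceptions are $n=|F|-1\ge2$.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem}]
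Let $y\in\R^\Lambda$. If $s$ does not observe some $\kappa\in\Lambda$, then setting $y_\kappa$ to zero leaves $d(s;y)$ unchanged, and the minimality of $\Lambda$ gives \eqref{eq:zero}. On all the other samples, $h$ takes the same value $c=\sum_{\kappa\in\Lambda}y_\kappa/\pi_{(\kappa)}$. Hence $hd=cd$ on every sample. Since $\E(d)=0$, we get $\mathrm{Cov}(h,d)=c\,\E(d)=0$, which gives \eqref{eq:var}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:one}]
For fixed $(y,\B)$, the HTE is a function of $\alpha(s)\cap\Omega_{(0)}$, so $h=\ZRB(h)$. Every $\ZRB(e)$ is a function of $\alpha(s)$. Thus (iv) $\Rightarrow$ (iii) $\Rightarrow$ (i). The last assertion of Lemma \ref{lem} gives (iv) $\Rightarrow$ (ii).

It remains to show that (i) and (ii) both fail if $e_0\ne h$. Take a graph on which $d=e_0-h$ is not identically zero, and take $\Lambda$ as in Lemma \ref{lem}. By zero-invariance we may delete the study units outside $\Lambda$, and so assume that $\Lambda=\Omega$. By \eqref{eq:var}, $h$ dominates $e_0$ on this graph, so (ii) fails. By \eqref{eq:zero}, $d$ vanishes outside the event $\alpha(s)=\Omega$. If $e_0$ were sufficient, then for each $y$, $d$ would be constant on that event, and $\E(d)=0$ would force $d=0$. So (i) fails too.
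\end{proof}

\begin{proof}[Proof of Theorem \ref{th:two}]
Fix $(y,\B)$ and write $e_0(s;y,\B)=\sum_{i\in s}z_i/\pi_i$. Unbiasedness gives $\sum_{i\in F}z_i=\theta$. For $u\in\R^F$, attach at each $i\in F$ a leaf of value $u_i-z_i$. The enlarged graph has total $\sum_{i\in F}u_i$, and on it, because $e_0$ is strongly elemental,
\[
e_0(s)=\sum_{i\in s}\frac{z_i}{\pi_i}+\sum_{i\in s}\frac{u_i-z_i}{\pi_i}=\sum_{i\in s}\frac{u_i}{\pi_i}.
\]
Regard $u$ as the only unknown. Then $e_0$ is the HTE for the graph consisting of one leaf of value $u_i$ at each $i$. Also, $e$ depends on $u$ only through $\{u_i:i\in s\}$, is unbiased for $\sum_{i\in F}u_i$, and never has a larger variance than this HTE. By Lemma \ref{lem}, $e=e_0$ for all $u$. At $u=z$ the attached leaves have value zero, and deleting them gives $e(s;y,\B)=e_0(s;y,\B)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $\delta(s)$ be the change in $e_0(s)$ caused by attaching a leaf of value $t$ at $j$. By zero-invariance, it is also the change caused by moving the value of that leaf from $0$ to $t$ in the enlarged graph. Since $\delta(s)=0$ for $j\notin s$ and $\E(\delta)=t$, it suffices to show that $\delta$ is constant on the samples containing $j$. In case (a), only $a_j$ changes. In case (b), $\delta$ is the value of $e_0$ when all the other study units are set to zero and deleted, which is $t/\pi_j$. In case (c), $\delta$ has the form $\sum_{i\in s}c_i$, being a difference of two such sums.

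To verify (c) for the listed designs, let $\sum_{i\in s}c_i$ vanish on the samples omitting $j$. If the samples are disjoint, only one contains $j$. In Poisson sampling, the singleton samples give $c_i=0$ for $i\ne j$. If the samples are all the subsets of size $n\le|F|-2$, exchanging one unit for another shows that the $c_i$ with $i\ne j$ are equal, and hence zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
A member of $D^*$ vanishes on the empty sample. If there is only one other sample, unbiasedness therefore gives $D^*=\{h\}$. Otherwise, there are non-empty samples $s',s''$ and a unit $j\in s'\setminus s''$. Take the HH-type estimator that puts the whole weight of $\kappa$ on $j$ when $j\in\beta_\kappa$, and uses equal weights otherwise. It lies in $D^*$ and is admissible by Corollary \ref{cor}(a). On the graph with one study unit, of value $1$ and with ancestor set $F$, it equals $1/\pi_j$ on $s'$ and $0$ on $s''$. Since $\alpha(s')=\alpha(s'')$, it is not sufficient.
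\end{proof}

\end{document}
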